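# When Does Discarding an Ancillary Statistic Increase Power? An Exact Criterion for Quadratic Tests, with Applications to Folded Tests of Normality

Claude

*Autonomous unpublished manuscript*

## Abstract

Many test statistics are the sum of an informative part and an independent ancillary part. We determine exactly when removing the ancillary part improves a test based on a Gaussian quadratic form with at least two informative coordinates. Power increases at every level and against every alternative if and only if the largest removed weight is at least the largest retained weight, or the two largest retained weights coincide. Otherwise the ancillary noise strictly helps against certain alternatives at all small levels. We apply this criterion to four folded tests of normality proposed by Vexler and Landsittel, with mean and variance estimated. The modified Shapiro–Wilk and Cramér–von Mises tests have strictly larger limiting power than their originals, at every level and against every bounded symmetric local alternative. The modified Anderson–Darling and Kolmogorov–Smirnov tests do not, and the former can have power near zero where its original has power near one. A change of weight repairs the Anderson–Darling modification.

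## 1 Introduction

It seems evident that a test should improve when pure noise is removed from its statistic. Vexler and Hutson (2024) and Vexler and Landsittel (2025) developed this idea into a method: a statistic $T$ is replaced by a component $T_N$ that is independent of an ancillary statistic $A$. Their guarantee of improvement assumes that $T_N$ has a monotone likelihood ratio.

A small example shows what can happen without that assumption. Let $X_1,X_2,X_3$ be independent and normal, with means $\theta_1,\theta_2,0$ and known variances $2,1,v$. To test $\theta_1=\theta_2=0$, one may reject for large values of $T_N=X_1^2+X_2^2$ or of $T=T_N+X_3^2$. The term $X_3^2$ is ancillary and independent of $T_N$. We shall see that, for $v\ge2$, the test based on $T_N$ is more powerful at every level and against every alternative. For $0<v<2$, the test based on $T$ is more powerful against each alternative with $\theta_1=0$, once the level is small enough. Thus strong noise can safely be discarded, whereas weak noise cannot.

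The same issue arises in the main application of Vexler and Landsittel. They modify the Shapiro–Wilk (SW), Cramér–von Mises (CvM), Anderson–Darling (AD) and Kolmogorov–Smirnov (KS) tests of normality by using only the absolute values of the standardized residuals. Under symmetric alternatives, the signs are the noise being removed. Their evidence consists of simulations and an efficiency calculation for known parameters and levels tending to zero. We ask whether these modifications *always* increase local power at a fixed level, and we answer the question for all four tests.

**Remark 1 (Relation to earlier work).** For equal weights, the benefit of removing null degrees of freedom is classical (Das Gupta and Perlman, 1974). Mathew and Nordström (1997) compare noncentral forms stochastically. It is also known that added noise can improve a suboptimal detector (Chen et al., 2007). The components of the CvM and AD statistics were studied by Durbin, Knott and Taylor (1975) and Stephens (1976). Efficiencies for vanishing levels appear in Inglot, Kallenberg and Ledwina (2000) and Milošević, Nikitin and Obradović (2021). These results do not give an ordering at every fixed level for unequal weights.

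Our key step is a comparison in the dispersive order. Earlier comparisons of gamma sums assume shape at least one (Khaledi and Kochar, 2004) or compare a sum with a single gamma variable (Yu, 2009). Squared normal variables have shape $1/2$, where log-concavity and unique-crossing properties can fail (Gaunt and Ouimet, 2026; Yu, 2017). We use a factorization into a sum of exponentials and a mixture of exponentials, a device found in Yamazato (1982), Simon (2015) and Kwaśnicki (2020).

**Remark 2 (Exact and asymptotic statements).** The criterion is exact in the Gaussian model. The results on normality concern limits under contiguous alternatives, and no finite-sample ordering is claimed for those tests. No proof relies on simulation.

Section 2 sets out the model and the dispersive comparison. Section 3 gives the criterion, Section 4 treats the tests of normality, and Section 5 concludes. Proofs are collected in the Appendix.

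## 2 Notation and preliminaries

Let $\xi_j,\eta_j$, $j\ge1$, be independent standard normal variables. Let $\lambda_1\ge\lambda_2\ge\dots\ge0$ and $\mu_1\ge\mu_2\ge\dots\ge0$ be square-summable, with $\lambda_2>0$ and $\mu_1>0$. Define

$$
T_N=\sum_j\lambda_j\{(\xi_j+\delta_j)^2-1\},\qquad A=\sum_j\mu_j(\eta_j^2-1),\qquad T=T_N+A,
$$

where $\delta\in\ell^2$ and $\delta_j=0$ whenever $\lambda_j=0$. The null hypothesis is $\delta=0$. Centering makes the series converge and does not affect the tests. Write $\beta_N(\alpha,\delta)$ and $\beta(\alpha,\delta)$ for the powers of the level-$\alpha$ tests that reject for large $T_N$ and large $T$, respectively.

We write $U\le_{\rm disp}V$ if the difference of quantile functions $F_V^{-1}-F_U^{-1}$ is nondecreasing. This order ignores shifts and is preserved under weak limits. We use two published facts.

**(F1)** (Lewis and Thompson, 1981.) Let $P$ have a log-concave density and be independent of $U$ and $V$. Then $P\le_{\rm disp}P+U$, and $U\le_{\rm disp}V$ implies $P+U\le_{\rm disp}P+V$.

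**(F2)** (Steutel and van Harn, 2004, Section VI.3.) If $w:[1,\infty)\to[0,1]$ is measurable, then

$$
\exp\Big\{-\int_1^\infty\frac{s\,w(t)}{t(s+t)}\,dt\Big\}
$$

is the Laplace transform of a mixture of exponential laws, possibly with an atom at zero. All rates in the mixture are at least one, because the transform is analytic off $(-\infty,-1]$.

**Proposition 1.** *Let $Y=\sum_j\nu_j(\xi_j^2-1)$, where $\lambda\ge\nu_1\ge\nu_2\ge\dots\ge0$, $\lambda>0$ and $\sum\nu_j^2<\infty$. With independent summands, $\lambda\chi^2_2+Y$ has a log-concave density, and*

$$
\lambda\chi_1^2+Y\ \le_{\rm disp}\ \lambda\chi_2^2+Y .
$$

*Proof.* See Appendix.

The log-concavity assertion is of the type obtained by Yamazato (1982). The dispersive inequality is what allows us to treat a statistic whose density is not log-concave.

## 3 The criterion for discarding an ancillary component

**Proposition 2.**

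*(a) If $\max(\lambda_2,\mu_1)\ge\lambda_1$, then $\beta_N(\alpha,\delta)>\beta(\alpha,\delta)$ for every $\alpha\in(0,1)$ and every $\delta\neq0$.*

*(b) If $\max(\lambda_2,\mu_1)<\lambda_1$, then for every $\delta\ne0$ with $\delta_1=0$ there is $K>0$ such that*

$$
\log\frac{\beta(\alpha,\delta)}{\beta_N(\alpha,\delta)}\sim\frac{K}{\log^2(1/\alpha)},\qquad\alpha\to0 .
$$

*In particular, discarding $A$ strictly lowers the power at all sufficiently small levels.*

*Proof.* See Appendix.

Only three weights enter the criterion. The number and total size of the other discarded terms are irrelevant to whether the improvement is uniform.

**Example 1 (Sums of squared means).** Suppose a normal mean is tested by $n\|\bar{\mathbf X}\|^2$, with known diagonal covariance, and some coordinates are known to have mean zero. The weights are then the variances. If at least two coordinates remain, dropping the null coordinates helps uniformly exactly when the largest remaining variance is matched by another remaining variance, or is matched or exceeded by a dropped one. This proves the claims in the Introduction.

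**Remark 3 (Monotone likelihood ratio).** The statistic $T_N$ has a nondecreasing likelihood ratio for every $\delta$ if and only if $\lambda_1=\lambda_2$.

Indeed, by (2) below, the ratio is $\mathrm E f(x-S)/f(x)$, where $f$ is the null density and $S\ge0$. If $\lambda_1=\lambda_2$, then $f$ is log-concave and the ratio is nondecreasing. If $\lambda_1>\lambda_2$, a nondecreasing ratio would make $T_N$ most powerful among tests based on $(T_N,A)$. This contradicts part (b) when $\mu_1<\lambda_1$ and $\delta_1=0$.

Hence the case $\mu_1\ge\lambda_1>\lambda_2$ lies outside Proposition 1 of Vexler and Landsittel (2025).

## 4 Applications to tests of normality

**Test statistics.** Let $Z_i=(X_i-\bar X)/s$, where $s^2=n^{-1}\sum(X_i-\bar X)^2$. Let $B_n$ be the uniform empirical process of the values $\Phi(Z_i)$, so that

$$
B_n(u)=\sqrt n\,\big[n^{-1}\#\{i:\Phi(Z_i)\le u\}-u\big].
$$

Let $H_n$ be the corresponding process of the values $2\Phi(|Z_i|)-1$. The original and modified statistics are as follows, with all integrals over $(0,1)$.

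| | Original | Modified |
|---|---|---|
| SW | Shapiro–Wilk statistic of the $Z_i$ | mSW: the same statistic of the $2n$ values $\pm Z_i$ |
| CvM | $\int B_n^2\,du$ | mCvM: $\int H_n^2\,dv$ |
| AD | $\int B_n^2/\{u(1-u)\}\,du$ | mAD: $\int H_n^2/\{v(1-v)\}\,dv$ |
| KS | $\sup\lvert B_n\rvert$ | mKS: $\sup\lvert H_n\rvert$ |

We add one further statistic,

$$
\mathrm{sAD}=\int_0^1\frac{H_n(v)^2}{1-v^2}\,dv .
$$

It is half the AD statistic of the symmetrized sample $\pm Z_i$. Every test is calibrated to level $\alpha$ by its exact null distribution.

**Symmetric alternatives.** Let the observations be independent with density

$$
\phi(x)\{1+n^{-1/2}a(\Phi(x))\}.\tag{1}
$$

We call $a$ a *symmetric direction* if it is bounded, nonzero in $L^2(0,1)$, has integral zero, and satisfies $a(u)=a(1-u)$.

**Ancillary representation.** Let $\psi_0,\psi_1,\dots$ be the orthonormal Hermite polynomials composed with $\Phi^{-1}$. Split the orthogonal complement of $\{\psi_0,\psi_1,\psi_2\}$ in $L^2(0,1)$ into the spaces $\mathcal H_+$ and $\mathcal H_-$ of functions that are even and odd about $1/2$. For orthonormal bases $(g_j^\pm)$ of these spaces, put

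$$
B_+(u)=\sum_j(\xi_j+\langle a,g_j^+\rangle)\int_0^ug_j^+,\qquad B_-(u)=\sum_j\eta_j\int_0^ug_j^- .
$$

Set $B=B_++B_-$ and $H(v)=2B_+\{(1+v)/2\}$. The process $B_-$ is ancillary and independent of $B_+$.

**Proposition 3.** *Under (1), with $a$ a symmetric direction or zero, the following hold.*

*(a) The seven statistics defined through $B_n$ and $H_n$ converge in law to the same functionals of $B$ and $H$.*

*(b) With probability tending to one, the SW and mSW tests reject for large values of statistics that converge in law to*

$$
\sum_{j\in J}\frac{(\xi_j+\langle a,\psi_j\rangle)^2-1}{j},
$$

*where $J=\{3,4,5,\dots\}$ for SW and $J=\{4,6,8,\dots\}$ for mSW.*

*Proof.* See Appendix.

The limits for the original tests are classical; for SW see Leslie, Stephens and Fotopoulos (1986) and del Barrio et al. (1999). All the limiting null distribution functions are continuous and strictly increasing on their supports. Hence the critical values converge, and each test has a limiting power, denoted $\beta(\mathrm{SW})$, $\beta(\mathrm{mSW})$, and so on.

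### 4.1 Modifications that always gain

**Proposition 4.** *For every $\alpha\in(0,1)$ and every symmetric direction,*

$$
\beta(\mathrm{mSW})>\beta(\mathrm{SW}),\qquad\beta(\mathrm{mCvM})>\beta(\mathrm{CvM}),\qquad\beta(\mathrm{sAD})>\beta(\mathrm{AD}).
$$

*Proof.* See Appendix.

In each case the largest weight of the original statistic belongs to the discarded odd part:

| Test | Largest retained weight $\lambda_1$ | Largest discarded weight $\mu_1$ |
|---|---|---|
| SW | $1/4$ | $1/3$ |
| CvM | $<0.0164$ | $>0.0180$ |
| AD | $<0.0781$ | $\ge1/12$ |

**Example 2 (Known variance reverses the conclusion).** Suppose the variance is known to be one, and use $Z_i=X_i-\bar X$. Then $\psi_2$ is no longer removed from the even space. For CvM this gives $\lambda_j=(2\pi j)^{-2}$, so $\lambda_1>0.0253$, whereas $\mu_1<0.0207$ by (6) below. By Proposition 2(b), mCvM is strictly less powerful than CvM in the direction $a(u)=\cos4\pi u$ at all small levels.

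### 4.2 Modifications that can lose

**Proposition 5.**

*(a) Let $\varepsilon>0$. For every sufficiently small $\alpha$ there is a symmetric direction for which $\beta(\mathrm{AD})>1-\varepsilon$ and $\beta(\mathrm{mAD})<\varepsilon$.*

*(b) For every $\alpha\in(0,1)$ there is a sequence of symmetric directions along which $\beta(\mathrm{mKS})\to\alpha$ and $\liminf\beta(\mathrm{KS})>\alpha$.*

*Proof.* See Appendix.

**Remark 4 (The role of estimation).** The failure of mAD is caused by parameter estimation. With known parameters, $\beta(\mathrm{mAD})\ge\beta(\mathrm{AD})$ at all levels and in all symmetric directions, in agreement with the efficiency calculation of Vexler and Landsittel.

To see this, let $p_j$ be the orthonormal Legendre polynomials on $(0,1)$, and let $\tilde a(v)=a\{(1+v)/2\}$. Both limits have weights $1/\{j(j+1)\}$. Their shifts are $\langle a,p_j\rangle$ and $\langle\tilde a,p_j\rangle$, respectively. The map $a\mapsto\tilde a$ is an isometry on even functions and preserves polynomial degree. Therefore

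$$
\sum_{j\le m}\langle a,p_j\rangle^2\le\sum_{j\le m}\langle\tilde a,p_j\rangle^2
$$

for every $m$, with equality for $m=\infty$. In representation (2), the two tests thus have the same null variable and the same jump rate, and mAD has stochastically larger jumps.

## 5 Conclusion

For quadratic tests, three weights decide whether removing an independent ancillary term is a uniform improvement. Among the four folded tests of normality, mSW and mCvM improve on their originals throughout the symmetric local alternatives (1), whereas mAD and mKS do not. The statistic sAD provides an Anderson–Darling modification with the same guarantee.

The criterion can be used for other tests once the leading odd and even eigenvalues are known. The Epps–Pulley spectra studied by Gkoumas, Papadatos and Trevezas (2026) are a natural next case. Whether the orderings in Proposition 4 hold at finite sample sizes remains open.

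## Appendix

Summands are independent unless stated otherwise. We write $G_b$ for a gamma variable with shape $b$ and scale one.

### Proof of Proposition 1

Rescale so that $2\lambda=1$. Then $\lambda\chi_1^2=G_{1/2}$ and $\lambda\chi^2_2=G_1$ in law.

First suppose that only finitely many $\nu_j$ are positive, and drop the centering. Put $r_j=1/(2\nu_j)\in[1,\infty]$. Let $P$ be a sum of exponential variables with rates $r_2,r_4,\dots$. It is zero or has a log-concave density. Since

$$
\int_r^\infty\frac{s\,dt}{t(s+t)}=\log(1+s/r),
$$

the function

$$
\prod_i\Big(\frac{1+s/r_{2i}}{1+s/r_{2i-1}}\Big)^{1/2}
$$

has the form in (F2), with $w=1/2$ on $\bigcup_i(r_{2i-1},r_{2i})$ and $w=0$ elsewhere. It is therefore the Laplace transform of an exponential mixture $M$ with rates at least one. Comparing transforms gives $Y=P+M$ in law.

The density of $G_1+M$ is

$$
e^{-x}\int_{[0,x]}e^y\Pr(M\in dy),\qquad x>0.
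$$

The integral is positive and concave in $x$, because $e^y$ times the density of $M$ on $(0,\infty)$ is nonincreasing. Thus $G_1+M$ has a log-concave density, and so does $G_1+M+P$.

Adding $G_{1/2}$ to $M$ adds $1/2$ to $w$, which remains at most one. By (F2), $G_{1/2}+M$ is an exponential mixture with rates at least one, and it has no atom. Its hazard rate is therefore at least one. Consequently its quantile at $1-e^{-t}$ has derivative at most one in $t$, which means that $G_{1/2}+M\le_{\rm disp}G_1$. By (F1),

$$
G_{1/2}+M\le_{\rm disp}G_1\le_{\rm disp}G_1+M .
$$

Adding $P$ preserves this order, again by (F1).

The general case follows by truncating $Y$, since log-concavity and the dispersive order are preserved under nondegenerate weak limits. ∎

### Proof of Proposition 2

Let $Q$ have the null law of $T_N$. The identity

$$
\mathrm E e^{-s\lambda(\xi+d)^2}=(1+2\lambda s)^{-1/2}\exp\Big\{-\frac{d^2}2\Big(1-\frac1{1+2\lambda s}\Big)\Big\}
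$$

gives

$$
T_N\overset{d}{=}Q+S,\qquad T\overset d=Q+A+S.\tag{2}
$$

Here $S$ is compound Poisson: exponential jumps of mean $2\lambda_j$ occur at rate $\delta_j^2/2$. If $\delta\ne0$, then $S$ gives positive probability to every open interval in $(0,\infty)$. Let $c$ and $c'$ be the $(1-\alpha)$-quantiles of $Q$ and $Q+A$.

**Part (a).** We first show that $Q\le_{\rm disp}Q+A$. If $\lambda_1=\lambda_2$, this follows from the log-concavity in Proposition 1 and (F1).

Suppose instead that $\mu_1\ge\lambda_1$. Up to a constant, $Q=\lambda_1\chi_1^2+Y$, with $Y$ as in Proposition 1. By (F2) and rescaling, $\{(1+2\lambda_1s)/(1+2\mu_1s)\}^{1/2}$ is the Laplace transform of a probability law. Hence $A=\lambda_1\chi_1^2+R$ in law for some $R$. Proposition 1 and (F1) give, up to shifts,

$$
Q\le_{\rm disp}\lambda_1\chi_2^2+Y\le_{\rm disp}\lambda_1\chi_2^2+Y+R\overset d=Q+A .
$$

It follows that $F_{Q+A}^{-1}(u)-c'\le F_Q^{-1}(u)-c$ for $u\le1-\alpha$. Thus the continuous function

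$$
\rho(s)=\Pr(Q+A-c'\le-s)-\Pr(Q-c\le-s)
$$

is nonnegative for $s\ge0$. By (2), $\beta_N-\beta=\mathrm E\rho(S)\ge0$.

Suppose equality holds for some $\delta\neq0$. Then $\rho$ vanishes on $[0,\infty)$, so the laws of $Q-c$ and $Q+A-c'$ agree on $(-\infty,0]$. Their Laplace transforms at $t>0$ are finite, differ by at most one, and tend to infinity with $t$. Their ratio $\mathrm E e^{t(c'-c-A)}$ must therefore tend to one. But $A$ has no atoms, so this ratio tends to zero or infinity. This contradiction proves (a).

**Part (b).** Rescale so that $2\lambda_1=1$, and write $Q=G_{1/2}+Y$, absorbing the constant into $Y$. Since $\lambda_2,\mu_1<\lambda_1$ and $\delta_1=0$, each of $Y,A,S$ has a finite moment generating function in a neighborhood of one.

For a sum $R$ of some of these variables, put $\ell_R=\log\mathrm Ee^R$. Let $m_R$ and $v_R$ be the mean and variance of $R$ under the tilted law $e^{R-\ell_R}\,d\Pr$, whose expectation we denote by $\tilde{\mathrm E}$. The three quantities $\ell_R,m_R,v_R$ are additive over independent summands.

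Let $h(y)=e^y\Pr(G_{1/2}>y)$, so that $h\le1$, and let $g=\log h$. For $y>0$,

$$
h(y)=\pi^{-1/2}\int_0^\infty e^{-t}(y+t)^{-1/2}\,dt .
$$

Differentiating under the integral gives, as $y\to\infty$,

$$
h(y)\sim(\pi y)^{-1/2},\quad\frac{h''}{h}=\frac3{4y^2}+O(y^{-3}),\quad h'''=O(y^{-7/2}),\quad g''=\frac1{2y^2}+O(y^{-3}).
$$

We have $\Pr(G_{1/2}+R>x)=e^{-x+\ell_R}\,\tilde{\mathrm E}h(x-R)$. The event $|R|>x/2$ has exponentially small tilted probability. On its complement, Taylor expansion about $R=m_R$ yields

$$
\log\Pr(G_{1/2}+R>x)=-x+\ell_R+g(x-m_R)+\frac{3v_R}{8x^2}+O(x^{-3}).\tag{3}
$$

Apply (3) with $R=Y$ and $R=Y+A$. As $\alpha\to0$, this gives $c\sim\log(1/\alpha)$ and $c'-c\to\ell_A$. Put $y=c-m_Y$ and $y'=c'-m_Y-m_A$, so that $y-y'\to m_A-\ell_A$. Applying (3) again with $S$ added, we obtain

$$
\log(\beta_N/\alpha)=\ell_S+g(y-m_S)-g(y)+\frac{3v_S}{8c^2}+O(c^{-3}).
$$

The same formula holds for $\beta$ with $y'$ in place of $y$, since $c'-c$ is bounded. Subtracting,

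$$
\log\frac\beta{\beta_N}=\int_0^{m_S}\{g'(y-t)-g'(y'-t)\}\,dt+O(c^{-3})=\frac{m_S(m_A-\ell_A)+o(1)}{2c^2}.
$$

Here $m_S>0$. Also $m_A-\ell_A>0$, because it is the Kullback–Leibler divergence of the tilted law of $A$ from its original law. ∎

### Proof of Proposition 3

The alternatives (1) are contiguous to the null. It therefore suffices to prove negligibility of remainders under the null.

**Part (a).** Durbin (1973) gives weak convergence of $B_n$, with the uniform norm, to the Brownian bridge with the location and scale scores projected out. Le Cam's third lemma supplies the drift. Thus $B_n\Rightarrow B$. Since $B_+$ is odd and $B_-$ is even about $1/2$, we also have $H_n\Rightarrow H$. It remains to control the unbounded weights.

Let $b_n$ be the ordinary empirical process of the $X_i$, and put $x=\Phi^{-1}(u)$. Then

$$
B_n(u)=b_n(\bar X+sx)+\sqrt n\{\Phi(\bar X+sx)-\Phi(x)\},
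$$

and $du/\{u(1-u)\}\le C(1+|x|)\,dx$. On the event $|\bar X|\le1$, $1/2\le s\le2$, the part of the AD integral over $|x|>K>2$ is at most

$$
C\int_{|y|>K/2-1}b_n(y)^2(1+|y|)\,dy+O_p(1)\int_{|x|>K}(1+|x|)^3\phi(|x|/2-1)^2\,dx .
$$

Since $\mathrm Eb_n^2=\Phi(1-\Phi)$, both terms are negligible as $K\to\infty$, uniformly in $n$. This also controls mAD and sAD near $v=1$.

For mAD near $v=0$, recall that $Z$ is uniform on a sphere of radius $\sqrt n$ in an $(n-1)$-dimensional space. The density of $(Z_1,Z_2)$ is proportional to $\{1-q_n(z)/n\}^{(n-5)/2}$, where $q_n(z)=|z|^2+O(1/n)$ on bounded sets. Hence the densities of $Z_1$ and $(Z_1,Z_2)$ equal the standard normal densities times $1+O(1/n)$ on bounded sets. For $v\le1/2$, the indicators $I_i=I\{2\Phi(|Z_i|)-1\le v\}$ therefore satisfy

$$
\mathrm E(I_1-v)^2\le Cv,\qquad \mathrm E(I_1-v)(I_2-v)=O(v^2/n).
$$

Thus $\mathrm EH_n(v)^2\le Cv$, which gives the required control.

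**Part (b).** Put $d=n$ for SW and $d=2n$ for mSW. For $x\in\mathbb R^n$, let $Y(x)\in\mathbb R^d$ be the increasing arrangement of $x$, or of $(x,-x)$, respectively. Let $m$ and $\Sigma$ be the mean and covariance of the order statistics of $d$ standard normal variables. Put

$$
w=\sqrt d\,\Sigma^{-1}m/\|\Sigma^{-1}m\|,\qquad\Delta_n=\|Y(Z)-w\|^2 .
$$

The Shapiro–Wilk statistic equals $\{1-\Delta_n/(2d)\}^2$. We use the bound

$$
\|\Sigma^{-1}m-2m\|\le C(\log d)^{-1/2}
$$

of Leslie (1984); see also Leslie, Stephens and Fotopoulos (1986).

*Step 1: moments.* Put $U=Y(X)-m$. For an index $i$, write $r=\min(i,d+1-i)$ and $L_r=\log(ed/r)$. Following Boucheron and Thomas (2012), we use Rényi's representation. The $r$th largest entries of $Y(X)$ have the joint law of $q(t_r)$, where

$$
t_r=\sum_{j=r}^ne_j/j,\qquad q(t)=\Phi^{-1}\{1-(n/d)e^{-t}\},
$$

and the $e_j$ are independent standard exponentials. The variable $\tau_r=t_r-\log(n/r)$ satisfies $\|\tau_r\|_k\le C_kr^{-1/2}$ for each $k$.

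Put $p=(n/d)e^{-t}$. Mills' inequality gives $q'(t)\le C\{\log(e/p)\}^{-1/2}$ for $p\le3/4$. Since $\log(e/p)=L_r+t-\log(n/r)$, it follows that

$$
q'(t)\le CL_r^{-1/2}(1+|\tau_r|)^{1/2}
$$

for $t$ between $t_r$ and $\log(n/r)$, unless $p>3/4$ at $t_r$. This exception occurs only for $d=n$ and has exponentially small probability. On it, $q'\le C/(1-p)$, and the beta variable $1-p$ has bounded negative moments of each fixed order for large $n$. Its contribution is therefore negligible.

We conclude that $q(t_r)$ is within $C(rL_r)^{-1/2}$ of $\Phi^{-1}(1-r/d)$ in $L^4$. The same bound applies to a normal sample of size $d$, and hence to $m_{d+1-r}$. Thus

$$
\|U_i\|_4\le C(rL_r)^{-1/2},\qquad\|q'(t_r)\|_4\le CL_r^{-1/2},\qquad|m_i|\le CL_r^{1/2}.\tag{4}
$$

In particular, $\mathrm E\|U\|^2$ and $d-\|m\|^2$ are $O(\log\log d)$.

*Step 2: coefficients.* Put $R=Y(Z)-Y(X)$. Sorting is a contraction in the maximum norm, so

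$$
|R_i|\le O_p(n^{-1/2})\{1+|Y_i(X)|\}
$$

uniformly in $i$. Hence $\|R\|=O_p(1)$. Leslie's bound and Step 1 give $\|w-m\|=O\{(\log d)^{-1/2}\}$. By the Cauchy–Schwarz inequality,

$$
\Delta_n=\|U+R\|^2+o_p(1).
$$

Moreover $\Delta_n<2d$ with probability tending to one, and on this event the test rejects for large $\Delta_n$.

*Step 3: tails.* Fix a small $\varepsilon>0$ and put $k=\lfloor\varepsilon d\rfloor$. By (4), the sum of $2|U_iR_i|+R_i^2$ over $r\le k$ is at most an $O_p(1)$ factor, free of $\varepsilon$, times a variable with mean at most $C\sqrt\varepsilon$.

Let $F$ be the sum of $U_i^2$ over the upper tail $r\le k$. By (4),

$$
\Big\|\frac{\partial F}{\partial e_j}\Big\|_2\le\frac Cj\sum_{r\le j\wedge k}\frac1{\sqrt r\,L_r}\le\frac{C\sqrt{j\wedge k}}{j\,L_{j\wedge k}} .
$$

The Poincaré inequality for independent exponentials gives

$$
\operatorname{var}F\le4\sum_j\mathrm E(\partial F/\partial e_j)^2\le C/\log(1/\varepsilon).
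$$

The lower-tail sum has the same law. Thus, after subtracting their null means of $U_i^2$, both tails are negligible as $\varepsilon\to0$, uniformly for large $n$.

*Step 4: the central part.* The empirical process of the entries of $Y(Z)$, scaled by $\sqrt n$, converges to $B$ for SW and to $B_+$ for mSW. On $[\varepsilon,1-\varepsilon]$ we have $m_{\lceil du\rceil}=\Phi^{-1}(u)+o(n^{-1/2})$ uniformly. Also,

$$
\int_0^u\psi_j=-j^{-1/2}\psi_{j-1}(u)\,\phi\{\Phi^{-1}(u)\}.
$$

The delta method for quantiles therefore gives

$$
\frac nd\sum_{r>k}(U_i+R_i)^2\ \Rightarrow\ Q_\varepsilon=\int_\varepsilon^{1-\varepsilon}\Big\{\sum_{j\in J}j^{-1/2}(\xi_j+\langle a,\psi_j\rangle)\psi_{j-1}(u)\Big\}^2du .
$$

Under the null, the same argument applies to $(n/d)\sum_{r>k}U_i^2$, with $J$ enlarged by $\{1,2\}$ for SW and by $\{2\}$ for mSW. Its mean converges by (4). The limiting mean differs from the null mean of $Q_\varepsilon$ by a quantity tending to $3/2$ or $1/2$, respectively, as $\varepsilon\to0$.

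The matrix of $Q_\varepsilon$ has entries $(jl)^{-1/2}\int_\varepsilon^{1-\varepsilon}\psi_{j-1}\psi_{l-1}$. It converges to $\operatorname{diag}(1/j)$ in Hilbert–Schmidt norm, since the squared distance is at most

$$
\sum_jj^{-2}\int_{[\varepsilon,1-\varepsilon]^c}\psi_{j-1}^2\longrightarrow0 .
$$

Hence $Q_\varepsilon$, centered at its null mean, converges in $L^2$ to the series in (b). Together with Step 3, this shows that $(n/d)(\Delta_n-\mathrm E_0\|U\|^2)$ converges in law to that series minus a constant that does not depend on $a$. ∎

### Proof of Proposition 4

The projection of $a$ on $\mathcal H_+$ is nonzero, because $a$ is bounded and $\psi_2$ is not. Thus $\delta\ne0$ in each application below.

For SW, Proposition 3(b) gives $\lambda=(1/4,1/6,\dots)$ and $\mu=(1/3,1/5,\dots)$. Proposition 2(a) applies directly.

For $\omega(u)=1$ or $\omega(u)=1/\{u(1-u)\}$, define an operator $K$ on mean-zero functions by

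$$
\langle Kg,g\rangle=\int_0^1\Big(\int_0^ug\Big)^2\omega(u)\,du .
$$

In the first case its eigenvalues are $(j\pi)^{-2}$, with eigenfunctions $\sqrt2\cos j\pi u$. In the second they are $1/\{j(j+1)\}$, with eigenfunctions $p_j$. The parity of each eigenfunction is that of $j$.

By parity,

$$
\int B^2\omega=\int B_+^2\omega+\int B_-^2\omega .
$$

Up to constants, these terms are $T_N$ and $A$, with weights given by the compressions of $K$ to $\mathcal H_+$ and $\mathcal H_-$. A change of variable shows that mCvM has limit $4\int B_+^2$ and that sAD has limit $\int B_+^2/\{u(1-u)\}$. It remains to verify $\mu_1\ge\lambda_1$.

Within one parity class, let $\kappa_1>\kappa_2>\dots$ be the eigenvalues of $K$, let $f_1$ be the first normalized eigenfunction, and let $\psi$ be the unit vector that is removed. The largest compressed eigenvalue $\theta$ satisfies

$$
\kappa_2\le\theta\le\min\big\{\kappa_1+\kappa_2-\langle K\psi,\psi\rangle,\ \ \kappa_2+(\kappa_1-\kappa_2)(1-\langle\psi,f_1\rangle^2)\big\}.\tag{5}
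$$

The lower bound is interlacing. The first upper bound follows from interlacing and the fact that the trace decreases by $\langle K\psi,\psi\rangle$. The second follows because $\langle g,f_1\rangle^2\le1-\langle\psi,f_1\rangle^2$ for every unit vector $g\perp\psi$.

**The CvM weight.** Here $\langle K\psi_1,\psi_1\rangle=\int\phi^3=1/(2\sqrt3\pi)$ and $\langle K\psi_2,\psi_2\rangle=\frac12\int x^2\phi^3=1/(12\sqrt3\pi)$. By (5),

$$
\lambda_1\le\frac5{16\pi^2}-\frac1{12\sqrt3\pi}<0.0164,\qquad\mu_1\le\frac{10}{9\pi^2}-\frac1{2\sqrt3\pi}<0.0207.\tag{6}
$$

Let $P_j=p_j/\sqrt{2j+1}$. The L-kurtosis of the normal law is

$$
\tau=\frac{\langle\psi_1,P_3\rangle}{\langle\psi_1,P_1\rangle}=\frac{30}\pi\arctan\sqrt2-9=0.12260\ldots
$$

(Hosking, 1990). Thus $g=P_3-\tau P_1$ lies in $\mathcal H_-$. Its integral from zero is $(P_4-P_2)/14-\tau(P_2-P_0)/6$, so

$$
\mu_1\ge\frac{1/1764+(1/14+\tau/6)^2/5+\tau^2/36}{1/7+\tau^2/3}>0.0180>\lambda_1 .
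$$

**The AD weight.** For standard normal $X$, integration by parts gives

$$
\mathrm E\{X\Phi(X)\}=\frac1{2\sqrt\pi},\quad\mathrm E\{(X^2-1)\Phi(X)\}=0,\quad\mathrm E\{(X^2-1)\Phi(X)^2\}=\frac1{2\sqrt3\pi}.
$$

Hence $\langle\psi_1,p_1\rangle^2=3/\pi$ and $\langle\psi_2,p_2\rangle^2=15/(2\pi^2)$. By (5),

$$
\lambda_1\le\frac1{20}+\frac7{60}\Big(1-\frac{15}{2\pi^2}\Big)<0.0781<\frac1{12}\le\mu_1\le\frac1{12}+\frac5{12}\Big(1-\frac3\pi\Big)<0.103.\tag{7}
$$

Proposition 2(a) now gives both remaining inequalities. ∎

### Proof of Proposition 5

Write $B^\circ$ and $H^\circ$ for the null processes. In both parts we take $a_k=D_k'$, where $D_k$ is smooth and $D_k(1-u)=-D_k(u)$. The supports of the $D_k$ lie in a fixed compact subset of $(0,1)$, and $D_k\to0$ weakly in $L^2$. Then $a_k$ is a symmetric direction and

$$
\langle a_k,\psi_2\rangle=-\int D_k\psi_2'\to0 .
$$

The drift of $B$ is $D_k-\langle a_k,\psi_2\rangle\int_0^u\psi_2$. The second term tends to zero uniformly and in both weighted norms used below.

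**Part (a).** Let $\theta$ and $\theta_f$ be the largest weights in the null limits of AD and mAD. By (7), $\theta<0.103$.

On the folded scale, $\theta_f$ is the largest eigenvalue of the AD operator compressed to the orthogonal complement of $\tilde\psi_2(v)=\psi_2\{(1+v)/2\}$. Put $V=2\Phi(|X|)-1$. Integration by parts gives

$$
\mathrm E\{(X^2-1)V\}=\frac1\pi,\qquad\mathrm E\{(X^2-1)V^2\}=\frac2{\sqrt3\pi}.
$$

Thus the coefficients $b_j=\langle\tilde\psi_2,p_j\rangle$ are

$$
b_1=\frac{\sqrt6}\pi,\qquad b_2=\frac{3\sqrt{10}}\pi\Big(\frac2{\sqrt3}-1\Big).
$$

The trial function $b_2p_1-b_1p_2$ gives

$$
\theta_f\ge\frac{b_2^2/2+b_1^2/6}{b_1^2+b_2^2}>0.254 .
$$

Let $c$ and $c_f$ be the limiting critical values of AD and mAD. Bounding each upper tail below by its leading term, and above by Chernoff's inequality, gives $c\sim2\theta\log(1/\alpha)$ and $c_f\sim2\theta_f\log(1/\alpha)$. Since $\theta_f/\theta>2.4>19/9$,

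$$
c_f-\tfrac{19}9c\to\infty\qquad(\alpha\to0).\tag{8}
$$

Fix $\alpha$. For $u>1/2$, take $D_k(u)=D(u)\sin ku$, where $D$ is smooth and supported in $[0.95,0.99]$. Scale $D$ so that

$$
2\int_{1/2}^1\frac{D_k(u)^2}{u(1-u)}\,du\to c .
$$

The squared norm of the corresponding drift for mAD is

$$
4\int_{1/2}^1\frac{D_k(u)^2}{(2u-1)(1-u)}\,du .
$$

The ratio of the two integrands, constants included, is $2u/(2u-1)\le19/9$ on the support of $D$. The cross terms with the null processes tend to zero by weak convergence.

Consequently, as $k\to\infty$, the AD limit tends to its positive null version plus $c$, and $\beta(\mathrm{AD})\to1$. On the other hand,

$$
\limsup_k\beta(\mathrm{mAD})\le\Pr\Big\{\int_0^1\frac{H^\circ(v)^2}{v(1-v)}\,dv\ge c_f-\tfrac{19}9c\Big\}.
$$

By (8), this is less than $\varepsilon$ for all small $\alpha$. Taking $k$ large proves (a).

**Part (b).** Now let $c$ and $c_f$ be the limiting critical values of KS and mKS. Fix $0<h<c_f/2$. Choose $D_k$ supported in $|u-1/2|\le1/k$, with $\sup|D_k|=h$. Being odd about $1/2$, it attains both $h$ and $-h$.

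The null processes are continuous and $H^\circ(0)=0$. Hence the limits of mKS and KS tend almost surely to

$$
\max\{\sup|H^\circ|,\,2h\}\qquad\text{and}\qquad\max\{\sup|B^\circ|,\,|B^\circ(1/2)|+h\},
$$

respectively. Therefore $\beta(\mathrm{mKS})\to\alpha$, while

$$
\liminf_k\beta(\mathrm{KS})\ge\alpha+\Pr\{\sup|B^\circ|<c,\ |B^\circ(1/2)|>c-h\}.
$$

The last event is open in $C[0,1]$. It contains every narrow tent function at $1/2$ whose height lies strictly between $\max(c-h,0)$ and $c$. Projecting the derivative of such a tent onto $\mathcal H_+\oplus\mathcal H_-$ changes the tent by a uniformly small amount, as its width tends to zero. Thus the event contains an element of the Cameron–Martin space of $B^\circ$, and so it has positive probability. ∎
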